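\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Optimality of Refraction--Impulse Dividend Strategies under Exponential Parisian Ruin for L\'evy Risk Models with Log-Convex Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A company with a spectrally negative L\'evy surplus pays regular dividends at a bounded rate, valued by an arbitrary concave payoff, and lump sums that carry a fixed cost. Ruin is Parisian with exponential delays and an ultimate bankruptcy barrier. In the bounded variation case we assume that the rate bound is below the drift and that the L\'evy measure has no atoms. We optimize both kinds of payment jointly, using a nonlinear renewal equation with one free parameter. With no further assumption, a feedback rate together with one pair of impulse levels is optimal from every surplus up to the upper level. If the L\'evy tail is log-convex, this strategy is optimal from every surplus, the levels are unique, and the rate is unimodal in the surplus. For such tails and a linear payoff, the optimal surplus is a refracted L\'evy process with two-level impulses whenever lump sums have no proportional advantage. When they have one, regular dividends are needed only beyond an explicit fixed cost, and they stop before each lump sum. An example with exponential claims shows that two-level policies can fail when the refraction is prescribed.

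\medskip\noindent\textbf{MSC 2020:} 60G51, 93E20, 91G05
\end{abstract}

\section{Introduction}

Two kinds of dividend strategy for spectrally negative L\'evy processes (SNLPs) have mostly been studied separately. Under a bound on the dividend rate, the natural candidate pays at the maximal rate above a threshold $b$. This produces the refracted process of Kyprianou and Loeffen \cite{KL}. Its optimality was proved for completely monotone L\'evy densities by Kyprianou, Loeffen and P\'erez \cite{KLP}, and by Locas and Renaud \cite{LocR} under exponential Parisian ruin. When each payment carries a fixed cost, the candidate pays the surplus down to $c_1$ whenever it reaches $c_2$. Its optimality was proved by Loeffen \cite{L09} for log-convex densities, and by Renaud \cite{R24} for log-convex tails under exponential Parisian ruin. For general claim laws several bands may be needed, see Azcue and Muler \cite{AM} and Avram, Palmowski and Pistorius \cite{APP15}.

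Following Czarna and Kaszubowski \cite{CK}, Gao, Lv and He \cite{GLH} applied $(c_1,c_2)$ policies to a refracted process, with exponential Parisian delays and a bankruptcy barrier. They give a sufficient condition for optimality in terms of a Parisian refracted scale function, and examine Brownian motion and exponential claims. A related diffusion model is treated by Wang et al.\ \cite{WXYYZ}. In these papers the change of drift is prescribed and earns nothing, although \cite{GLH} suggests reading it as an additional dividend.

That reading raises a question about the model itself. If the shareholders receive the outflow and may choose it, is a refracted process with $(c_1,c_2)$ impulses the best they can do? Joint problems have been solved for spectrally positive processes with proportional costs by Avanzi, P\'erez, Wong and Yamazaki \cite{APWY}, and for Brownian motion with periodic and extraordinary dividends by Avanzi, Lau and Wong \cite{ALW}. We know of no solution with a bounded rate, a fixed cost and downward jumps. In that case the equation between payments is nonlinear and nonlocal, and the value function is not concave.

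The model is as follows. Let $X$ be an SNLP with triplet $(\gamma,\sigma,\nu)$ and non-monotone paths, relative to a filtration satisfying the usual conditions. Fix a discount rate $q>0$ and a rate bound $\delta>0$. As in \cite{GLH}, we assume throughout:
\begin{itemize}
\item[(H)] if $X$ has bounded variation (BV), with drift $\mu$, then $\delta<\mu$ and $\nu$ has no atoms.
\end{itemize}
Paying at rate $r$ earns $\rho(r)$ per unit time, where $\rho:[0,\delta]\to[0,\infty)$ is continuous and concave with $\rho(0)=0$. A lump sum $z$ earns $kz-\beta$, where $k,\beta>0$. The Parisian rate is $m\ge0$ and the bankruptcy barrier is $-l$, with $l\in[0,\infty]$. If $l=\infty$ we require $m>0$, and $[-l,\infty)$ means $\mathbb R$. The choice $l=0$ is classical ruin.

A strategy $\pi=(r,D)$ consists of a progressively measurable process $r$ with values in $[0,\delta]$ and an adapted right-continuous pure jump process $D$, with $D_{0-}=0$ and all jumps at least $\beta/k$. The controlled surplus is
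\[
U_t=X_t-\int_0^t r_s\,\dd s-D_t .
\]
The strategy is admissible if $r_t=0$ for a.e.\ $t$ with $U_t<0$, and $U_t\ge0$ whenever $\Delta D_t>0$. Put
\[
\zeta=\inf\{t\ge0:U_t<-l\},\qquad \Lambda_t=qt+m\int_0^t\one\{U_s<0\}\,\dd s,
\]
\[
J_t=\int_0^t e^{-\Lambda_s}\rho(r_s)\,\dd s+\sum_{s\le t,\ \Delta D_s>0}e^{-\Lambda_s}(k\Delta D_s-\beta).
\]
The occupation time in $\Lambda$ accounts for the exponential delays, see \cite[Proposition 1.1]{GLH}. The problem is to find
\begin{equation}\label{problem}
V_*(x)=\sup_\pi V_\pi(x),\qquad V_\pi(x)=E_x[J_\zeta],\qquad x\in[-l,\infty),
\end{equation}
and an admissible strategy that attains it.

Theorem \ref{thm:general} solves \eqref{problem} under (H) alone for all $x$ up to a level $c_2^*$. Our main result, Theorem \ref{thm:main}, solves it for all $x$ when the tail of $\nu$ is log-convex, and describes every optimal strategy. For such tails and $\rho(r)=r$, Theorem \ref{thm:linear} answers the question above. If $k\le1$, the optimal surplus is exactly the controlled process of \cite{GLH}, with a threshold $b^*\le c_1^*$. If $k>1$, regular dividends are either not needed or paid only on an interval that ends strictly below $c_2^*$.

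The main step is Proposition \ref{prop:shape}, which shows that the marginal value first falls and then rises, whatever the payoff $\rho$. It is a sign-change argument in the spirit of the work of de Bruijn and Erd\H{o}s \cite{BE} on log-convex renewal kernels. The renewal equation we use is a nonlinear counterpart of the Volterra equations of Czarna, P\'erez, Rolski and Yamazaki \cite{CPRY}.

Section \ref{sec2} collects facts about scale functions and controlled processes. Section \ref{sec3} contains the verification lemma and the renewal equation. Section \ref{sec4} constructs the optimal strategy. Section \ref{sec5} treats particular payoffs and a prescribed refraction. Two technical proofs are in the appendix.

\section{Preliminaries}\label{sec2}

\subsection{Scale functions}

The standard facts used here are in \cite[Chapter 8]{K}. Let $\psi$ be the Laplace exponent of $X$, let $\Phi(\cdot)$ be its right inverse, and put $\Phi=\Phi(q)$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\lambda)-q)$. We write $\mathbb W$ for the $q$-scale function of $Y_t=X_t-\delta t$. Under (H) both functions are $C^1$ on $(0,\infty)$. We have $W(0)=1/\mu$ in the BV case and $W(0)=0$ otherwise, so $\delta W(0)<1$. Moreover,
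\begin{equation}\label{eta}
\eta(\dd y):=W(\dd y)-\Phi W(y)\,\dd y\ \text{ is a positive measure on $[0,\infty)$ of mass }\Phi/q .
\end{equation}
Indeed, $(q/\Phi)\eta$ is the law of minus the infimum of $X$, started at $0$, up to an independent exponential time of rate $q$.

Let $\iota_a$ be the unit mass at $a$. Define a measure on $(-\infty,0]$ by
\[
M(\dd y)=\begin{cases}\iota_{-l}(\dd y)+mW^{(q+m)}(y+l)\one\{-l<y<0\}\,\dd y,&l<\infty,\\
me^{\Phi(q+m)y}\one\{y<0\}\,\dd y,&l=\infty,\end{cases}
\]
and set
\begin{equation}\label{theta}
\vartheta(x)=\int W(x-y)M(\dd y),\qquad g(x)=\vartheta'(x)=\int W'(x-y)M(\dd y)\quad(x>0).
\end{equation}
The first formula is used for all real $x$. By Laplace transforms, on $(-l,0)$ the function $\vartheta$ equals $W^{(q+m)}(\cdot+l)$ if $l<\infty$ and $e^{\Phi(q+m)\cdot}$ if $l=\infty$. Hence $M(\dd y)=m\vartheta(y)\dd y$ on $(-l,0)$. The function $g$ is continuous and integrable near $0$, and $g\ge\Phi\vartheta>0$ by \eqref{eta}. In this notation the Parisian refracted scale function of \cite{GLH}, with threshold $b\ge0$, is
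\begin{equation}\label{thetab}
\vartheta_b(x)=\vartheta(x)+\delta\,\one\{x>b\}\int_b^x\mathbb W(x-y)g(y)\,\dd y .
\end{equation}

Let $\mathcal L$ be the class of Borel functions on $(0,\infty)$ that are locally bounded and integrable near $0$. For $f\in\mathcal L$ put
\[
\K f(x)=W(0)f(x)+\int_0^xW'(x-y)f(y)\,\dd y,
\]
and define $\K_Y$ in the same way from $\mathbb W$. Both are positive operators on $\mathcal L$. Their kernels have Laplace transforms $\lambda/(\psi(\lambda)-q)$ and $\lambda/(\psi(\lambda)-\delta\lambda-q)$. Summing a geometric series gives
\begin{equation}\label{neumann}
\sum_{n\ge1}(\delta\K)^n=\delta\K_Y .
\end{equation}

\begin{lemma}\label{lem:pos}
Let $f,z\in\mathcal L$, let $a$ be Borel with values in $[0,\delta]$, and let $0<A\le\infty$. If $z=f+\K(az)$ and $f\ge0$ on $(0,A)$, then $f\le z\le f+\delta\K_Yf$ on $(0,A)$.
\end{lemma}
\begin{proof}
Iterate the equation. The remainder after $n$ steps is bounded by $(\delta\K)^n|z|$, which tends to zero pointwise by \eqref{neumann}. The $n$th term of the resulting series lies between $0$ and $(\delta\K)^nf$.
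\end{proof}

\subsection{Controlled processes}

For $p\in\mathbb R$ define
\[
h(p)=\max_{0\le r\le\delta}\{\rho(r)-rp\},
\]
and let $\Gamma(p)$ be the set of maximizers. The function $h$ is nonnegative, nonincreasing and $\delta$-Lipschitz, and $\rho\le h(0)$. Each $\Gamma(p)$ is a compact interval, $\Gamma$ has a closed graph, and $\min\Gamma(p)\ge\max\Gamma(p')$ for $p<p'$.

The generator of $X$ is
\[
\A f(x)=\gamma f'(x)+\frac{\sigma^2}{2}f''(x)+\int_0^\infty\big(f(x-z)-f(x)+zf'(x)\one\{z<1\}\big)\nu(\dd z).
\]
We use it in a weak sense. Let $f$ be bounded on every half-line $(-\infty,A]$, and put $f^\varphi(x)=\int f(x+s)\varphi(s)\dd s$ for $\varphi\in C_c^\infty$. We say that $(\A-q)f=N$ \emph{weakly} on an open interval $I$ if
\[
(\A-q)f^\varphi(x)=\int\varphi(y-x)N(\dd y)\qquad\text{whenever }x+\operatorname{supp}\varphi\subset I .
\]
Here $N$ is a signed Radon measure, identified with its density if it has one. Laplace transforms show that $(\A-q)W=\iota_0$ weakly on $\mathbb R$, and hence $(\A-q)\vartheta=M$. Throughout, $\varphi_n$ is a smooth probability density with compact support in $(0,1/n)$.

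Let $\mathcal D$ be the class of functions $f$ with the following properties.
\begin{itemize}
\item $f$ vanishes below $-l$, is continuous on $[-l,\infty)$, and is bounded on every $(-\infty,A]$. If $l<\infty$ and $X$ is not of BV, then $f(-l)=0$.
\item $f$ is $C^1$ on $(0,\infty)$, and $f'\in\mathcal L$.
\item $(\A-q)f=mf\one_{(-l,0)}+N_f\one_{(0,\infty)}$ weakly on $(-l,\infty)$, for a function $N_f$ that is integrable on bounded subsets of $(0,\infty)$.
\end{itemize}
For $f\in\mathcal D$ and an admissible strategy, put $\tau_A=\inf\{t\ge0:U_t\ge A\}$ and
\begin{align*}
Z^f_t={}&\int_0^te^{-\Lambda_s}\big(r_sf'(U_s)-\rho(r_s)-N_f(U_s)\big)\one\{U_s>0\}\,\dd s\\
&+\sum_{s\le t,\ \Delta D_s>0}e^{-\Lambda_s}\big(f(U_s+\Delta D_s)-f(U_s)-k\Delta D_s+\beta\big).
\end{align*}
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:dynkin}
Under an admissible strategy, $U$ almost surely spends zero time in any given Lebesgue null set. If $f\in\mathcal D$, then $f(U_\zeta)=0$ a.s.\ on $\{\zeta<\infty\}$. Moreover, for $A>0$, $x\in[-l,A]$ and every bounded stopping time $\tau\le\zeta\wedge\tau_A$,
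\begin{equation}\label{dynkin}
f(x)=E_x\big[e^{-\Lambda_\tau}f(U_\tau)+J_\tau+Z^f_\tau\big].
\end{equation}
\end{lemma}

Given a continuous function $u$ on $(0,\infty)$, we say that a strategy \emph{follows $u$} if $r_t\in\Gamma(u(U_t))$ for a.e.\ $t<\zeta$ with $U_t>0$.

\begin{lemma}\label{lem:exist}
For every continuous $u$ and every initial surplus there is an admissible strategy with $D=0$ that follows $u$. If $c_1\ge0$ and $c_2\ge c_1+\beta/k$, there is also an admissible strategy that follows $u$ and pays the surplus down to $c_1$ exactly when it reaches $[c_2,\infty)$.
\end{lemma}

\section{Conditions for optimal control}\label{sec3}

\subsection{HJB inequalities}

\begin{lemma}[Verification]\label{lem:ver}
Let $f\in\mathcal D$ be nonnegative and satisfy
\begin{align}
N_f+h(f')&\le0&&\text{a.e.\ on }(0,\infty),\label{hjb1}\\
f(x)-f(y)&\ge k(x-y)-\beta&&\text{for }0\le y<x.\label{hjb2}
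\end{align}
Then $V_*\le f$. If $V_\pi(x)=f(x)$, then $Z^f_\zeta=0$ a.s.\ under $\pi$ started from $x$.
\end{lemma}
\begin{proof}
We have $rp-\rho(r)\ge-h(p)$, with equality exactly when $r\in\Gamma(p)$. So the integrand and the summands of $Z^f$ are nonnegative. Take $\tau=t\wedge\zeta\wedge\tau_A$ in \eqref{dynkin}, drop the first term, and let $t,A\to\infty$. Monotone convergence gives $f(x)\ge V_\pi(x)+E_x[Z^f_\zeta]$.
\end{proof}

\subsection{A nonlinear renewal equation}

For a parameter $\kappa\ge0$ consider the equation
\begin{equation}\label{renewal}
u=\kappa g-\K h(u)\qquad\text{on }(0,\infty).
\end{equation}

\begin{proposition}\label{prop:renewal}
Equation \eqref{renewal} has a unique solution $u_\kappa\in\mathcal L$. It is continuous, and $h(u_\kappa)$ is bounded near $0$. For $\kappa'>\kappa$,
\begin{equation}\label{mono}
(\kappa'-\kappa)g\le u_{\kappa'}-u_\kappa\le(\kappa'-\kappa)(g+\delta\K_Yg).
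\end{equation}
The function
\begin{equation}\label{v}
v_\kappa(x)=\kappa\vartheta(x)-\int_0^{x\vee0}W(x-y)h(u_\kappa(y))\,\dd y
\end{equation}
belongs to $\mathcal D$, with $v_\kappa'=u_\kappa$ and $N_{v_\kappa}=-h(u_\kappa)$.
\end{proposition}
\begin{proof}
By (H) we can choose $\lambda>\Phi$ with $\delta\lambda<\psi(\lambda)-q$. Consider the Banach space of continuous functions $\chi$ on $(0,\infty)$ with finite norm $\sup_xe^{-\lambda x}|\chi(x)|$. Since
\[
0\le h(\kappa g-\K\chi)\le h(0)+\delta\K|\chi|,
\]
the map $\chi\mapsto h(\kappa g-\K\chi)$ preserves this space. It is a contraction with constant $\delta\lambda/(\psi(\lambda)-q)$. Its fixed point $\chi$ gives the solution $u_\kappa=\kappa g-\K\chi$.

The difference $z$ of two solutions with parameters $\kappa'\ge\kappa$ satisfies $z=(\kappa'-\kappa)g+\K(az)$ for some $a$ with values in $[0,\delta]$, because $h$ is nonincreasing and $\delta$-Lipschitz. Lemma \ref{lem:pos} gives uniqueness and \eqref{mono}. Finally, \eqref{v} gives $v_\kappa'=u_\kappa$ on $(0,\infty)$ and $(\A-q)v_\kappa=\kappa M-h(u_\kappa)\one_{(0,\infty)}$ weakly.
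\end{proof}

Put $C_0=h(0)/q+k/\Phi$.

\begin{lemma}\label{lem:large}
If $v_\kappa(A)>C_0$ for some $A>0$, then $u_\kappa\ge0$ on $(0,A]$ and $u_\kappa>k$ on $[A,\infty)$.
\end{lemma}
\begin{proof}
Drop the index $\kappa$. Start from $y\in[-l,A]$ and use a strategy with $D=0$ that follows $u$, so that $Z^v=0$. Letting the time horizon in \eqref{dynkin} tend to infinity, we get
\[
v(y)=E_y\big[J_{\zeta\wedge\tau_A}+e^{-\Lambda_{\tau_A}}v(A)\one\{\tau_A<\zeta\}\big].
\]
Since $0\le\rho\le qv(A)$, it follows that $0\le v\le v(A)$ on $(-\infty,A]$.

Now let $0\le y<x\le A$, and apply the same process $r$ from the initial surplus $x$. The resulting surplus is $\tilde U=U+x-y$. This strategy is admissible, with $\tilde\zeta\ge\zeta$, $\tilde\Lambda\le\Lambda$ and $\tilde Z^v\ge0$. Let $\tau=\zeta\wedge\tilde\tau_A$. On $\{\tau<\infty\}$ either $v(U_\tau)=0$ or $v(\tilde U_\tau)=v(A)$, so $v(\tilde U_\tau)\ge v(U_\tau)\ge0$. Apply \eqref{dynkin} to both processes at $\tau\wedge t$ and let $t\to\infty$. This gives $v(x)\ge v(y)$. Thus $u\ge0$ on $(0,A]$.

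Suppose that $x\ge A$ and $u\ge0$ on $(0,x]$. By \eqref{eta}, \eqref{renewal} and \eqref{v},
\begin{equation}\label{growth}
u(x)-\Phi v(x)=\kappa(g-\Phi\vartheta)(x)-\int_{[0,x)}h(u(x-y))\,\eta(\dd y)\ge-\Phi h(0)/q .
\end{equation}
As $v(x)\ge v(A)>C_0$, we obtain $u(x)>k$. By continuity $u$ cannot have a first zero in $[A,\infty)$. Hence $u>k$ on all of $[A,\infty)$.
\end{proof}

\section{Optimal dividend strategy}\label{sec4}

\subsection{The candidate strategy and its value}

Every $v_\kappa$ satisfies \eqref{hjb1} with equality. We select the smallest one that also satisfies \eqref{hjb2}. Let $S$ be the set of $\kappa\ge0$ for which $v_\kappa$ satisfies \eqref{hjb2}.

\begin{proposition}\label{prop:kappa}
We have $S=[\kappa^*,\infty)$ with $0<\kappa^*<\infty$. The function $v_{\kappa^*}$ is nonnegative and nondecreasing, and $u_{\kappa^*}(x)\to\infty$ as $x\to\infty$. There exist $c_1^*\ge0$ and $c_2^*\ge c_1^*+\beta/k$ such that
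\begin{equation}\label{touch}
v_{\kappa^*}(c_2^*)-v_{\kappa^*}(c_1^*)=k(c_2^*-c_1^*)-\beta .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{mono}, the increments of $v_\kappa$ increase with $\kappa$, and $v_\kappa$ is continuous in $\kappa$, uniformly on compact sets. So $S$ is closed and contains every number larger than one of its elements. Since $u_0\le0$, we have $0\notin S$. For large $\kappa$,
\[
v_\kappa(\beta/k)\ge v_0(\beta/k)+\kappa\vartheta(\beta/k)>C_0 .
\]
Lemma \ref{lem:large} then gives $\int_0^\infty(k-u_\kappa)^+\dd x\le\beta$, so $\kappa\in S$. This proves the first claim.

By \eqref{hjb2}, $v_{\kappa^*}(x)\ge kx-\beta$, so we can fix $A$ with $v_{\kappa^*}(A)>C_0$. Lemma \ref{lem:large} and \eqref{growth} give the second claim.

For $\kappa<\kappa^*$ close to $\kappa^*$ we still have $v_\kappa(A)>C_0$, and hence $u_\kappa>k$ on $[A,\infty)$. So $v_\kappa$ violates \eqref{hjb2} at a pair of points of $[0,A]$. A limit of such pairs as $\kappa\uparrow\kappa^*$ satisfies \eqref{touch}. The left side of \eqref{touch} is nonnegative, so $c_2^*-c_1^*\ge\beta/k$.
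\end{proof}

Let $\pi^*$ be a strategy from Lemma \ref{lem:exist} that follows $u_{\kappa^*}$ and has impulse levels $(c_1^*,c_2^*)$. Define
\begin{equation}\label{vhat}
\hat v(x)=\begin{cases}v_{\kappa^*}(x),&x\le c_2^*,\\ v_{\kappa^*}(c_2^*)+k(x-c_2^*),&x>c_2^*.\end{cases}
\end{equation}

\begin{theorem}\label{thm:general}
Under \emph{(H)}, we have $V_{\pi^*}=\hat v\le V_*\le v_{\kappa^*}$ on $[-l,\infty)$. In particular, $\pi^*$ is optimal from every $x\le c_2^*$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:ver} gives $V_*\le v_{\kappa^*}$. Let $x\le c_2^*$. Since $X$ has no positive jumps, each payment of $\pi^*$ moves the surplus from $c_2^*$ to $c_1^*$. Thus $Z^{v_{\kappa^*}}=0$ by \eqref{touch}. Apply \eqref{dynkin} with $A>c_2^*$ and $\tau=t\wedge\zeta$, and let $t\to\infty$. This gives $V_{\pi^*}(x)=v_{\kappa^*}(x)$. For $x>c_2^*$ we get $V_{\pi^*}(x)=k(x-c_1^*)-\beta+v_{\kappa^*}(c_1^*)=\hat v(x)$.
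\end{proof}

For problems without a separate regular dividend, optimality on the lowest band is due to Avram, Palmowski and Pistorius \cite{APP07,APP15}.

\subsection{Optimality from every initial surplus}

We now add the assumption
\begin{itemize}
\item[(LC)] $W'$ is log-convex on $(0,\infty)$.
\end{itemize}
By Loeffen and Renaud \cite[Theorem 1.2]{LR}, (LC) holds whenever $x\mapsto\nu(x,\infty)$ is log-convex on $(0,\infty)$. This covers all completely monotone L\'evy densities. It also holds for Brownian motion with drift, where $W'$ is a positive combination of two exponentials.

Under (LC) the mixture $g$ in \eqref{theta} is log-convex, as was observed in \cite{R19,MR} for related scale functions. We also need the following fact. For $\varepsilon>0$ and $s\le\varepsilon$,
\begin{equation}\label{ratio}
x\mapsto\frac{W'(x+s)}{g(x+\varepsilon)}\quad\text{is nonincreasing for }x>\max(0,-s).
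\end{equation}
Indeed, its reciprocal is the $M$-integral of $W'(x+\varepsilon-y)/W'(x+s)$. This ratio is nondecreasing in $x$ by (LC), because $\varepsilon-y\ge s$.

\begin{proposition}\label{prop:shape}
Assume \emph{(H)} and \emph{(LC)}. For every $\kappa\ge0$ there are $0\le x_0\le x_1\le\infty$ such that $u_\kappa$ is strictly decreasing on $(0,x_0)$, constant on $(x_0,x_1)$, and strictly increasing on $(x_1,\infty)$.
\end{proposition}
\begin{proof}
Write $u=u_\kappa$ and $\chi=h(u)\ge0$. Fix $\varepsilon>0$ and put $z(x)=u(x+\varepsilon)-u(x)$.

\emph{Step 1: a linear equation for $z$.} We have $\chi(x)-\chi(x+\varepsilon)=a(x)z(x)$ for a Borel function $a$ with values in $[0,\delta]$. In particular $az$ is bounded near $0$. Subtracting \eqref{renewal} at $x$ from \eqref{renewal} at $x+\varepsilon$ gives
\begin{equation}\label{zeq}
z=f+\K(az),\qquad f(x)=\kappa\big(g(x+\varepsilon)-g(x)\big)-\int_0^\varepsilon W'(x+\varepsilon-y)\chi(y)\,\dd y .
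\end{equation}
By the log-convexity of $g$ and by \eqref{ratio}, the ratio $f(x)/g(x+\varepsilon)$ is nondecreasing.

\emph{Step 2: $z$ is first negative, then zero, then positive.} Any of the three ranges may be empty. Let $\xi=\inf\{x>0:z(x)\ge0\}$. There is nothing to prove if $\xi=\infty$. Otherwise put
\[
F(x)=f(x)+\int_0^\xi W'(x-y)a(y)z(y)\,\dd y,\qquad x\ge\xi,\ x>0 .
\]
Since $az\le0$ on $(0,\xi)$, \eqref{ratio} shows that $F(x)/g(x+\varepsilon)$ is also nondecreasing.

We claim that $F\ge0$. If $\xi>0$, then $z(\xi)=0$, so $F(\xi)=0$ by \eqref{zeq}, and the claim follows. If $\xi=0$, then $F=f$. Were $f$ negative somewhere, it would stay below a negative constant near $0$. But
\[
\big(1-W(0)a(x)\big)z(x)=f(x)+\int_0^xW'(x-y)a(y)z(y)\,\dd y,
\]
and the integral tends to $0$ as $x\downarrow0$. So $z$ would be negative near $0$, which contradicts $\xi=0$.

Hence there is $\xi'\in[\xi,\infty]$ with $F=0$ on $(\xi,\xi')$ and $F>0$ on $(\xi',\infty)$. Equation \eqref{zeq} can be rewritten as
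\[
z(\xi+\cdot)=F(\xi+\cdot)+\K\big((az)(\xi+\cdot)\big).
\]
By Lemma \ref{lem:pos}, $z=0$ on $(\xi,\xi')$ and $z\ge F>0$ on $(\xi',\infty)$.

\emph{Step 3: the shape of $u$.} Suppose that $0<x<y$ and $u(x)\le u(y)$. Take $\varepsilon=(y-x)/n$. One of the increments $z(x+j\varepsilon)$, $0\le j<n$, is nonnegative. By Step 2, $u(s+\varepsilon)\ge u(s)$ for all $s\ge y$. Since $n$ is arbitrary and $u$ is continuous, $u$ is nondecreasing on $[y,\infty)$. If $u(x)<u(y)$, the same inequalities are strict, so $u$ is strictly increasing on $[y,\infty)$.

Let $x_0$ be the infimum of those $y$ for which $u(x)\le u(y)$ for some $x<y$. Define $x_1$ in the same way with strict inequality. These numbers have the stated properties.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \emph{(H)}. Suppose that the tail of $\nu$ is log-convex or, more generally, that \emph{(LC)} holds.
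\begin{enumerate}[label=\emph{(\roman*)}]
\item The number $\kappa^*$ is the unique solution of
\begin{equation}\label{area}
\int_0^\infty\big(k-u_\kappa(x)\big)^+\dd x=\beta .
\end{equation}
The pair in \eqref{touch} is unique, and $(c_1^*,c_2^*)=\{x>0:u_{\kappa^*}(x)<k\}$.
\item The strategy $\pi^*$ is optimal from every $x\in[-l,\infty)$, and $V_*=\hat v$.
\item Up to ruin, every optimal strategy follows $u_{\kappa^*}$ and pays the surplus down to $c_1^*$ exactly when it reaches $[c_2^*,\infty)$.
\item There is $x_0\in[c_1^*,c_2^*)$ such that $V_*$ is concave on $[0,x_0]$ and convex on $[x_0,\infty)$. Both endpoints of the set $\Gamma(V_*'(x))$ of optimal rates are nondecreasing on $(0,x_0)$ and nonincreasing on $(x_0,c_2^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Proposition \ref{prop:shape}, each set $\{u_\kappa<k\}$ is an interval. So the left side of \eqref{area} equals $\sup_{0\le y\le x}\int_y^x(k-u_\kappa)$. By Proposition \ref{prop:kappa} it exceeds $\beta$ for $\kappa<\kappa^*$ and equals $\beta$ at $\kappa^*$. By \eqref{mono} it is less than $\beta$ for $\kappa>\kappa^*$. The interval $\{u_{\kappa^*}<k\}$ is nonempty and bounded, and Proposition \ref{prop:shape} shows that $u_{\kappa^*}>k$ outside its closure. Hence its endpoints form the only pair satisfying \eqref{touch}.

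(ii) By (i), $\int_0^\infty(k-\hat v')^+\dd x=\beta$, so $\hat v$ satisfies \eqref{hjb2}. It remains to check that $\hat v\in\mathcal D$ and that \eqref{hjb1} holds.

On $(c_2^*,\infty)$ the function $\hat v$ is affine, so $G=(\A-q)\hat v$ exists there in the classical sense. It is continuous, because $\hat v$ can jump only at $-l$, and only in the BV case, where $\nu$ has no atoms.

The difference $Q=v_{\kappa^*}-\hat v$ is convex and $C^1$ on $\mathbb R$, and vanishes on $(-\infty,c_2^*]$. So $Q''$ is a measure without atoms, and
\[
\int_{-\infty}^A\big|Q(x-z)-Q(x)+zQ'(x)\big|\,\dd x\le\tfrac12z^2Q'(A).
\]
Therefore $(\A-q)Q$ is weakly a Radon measure without atoms, and it vanishes on $(-\infty,c_2^*)$. It follows that $\hat v\in\mathcal D$, with $N_{\hat v}=-h(u_{\kappa^*})$ on $(0,c_2^*)$ and $N_{\hat v}=G$ on $(c_2^*,\infty)$.

We show next that
\begin{equation}\label{strict}
G(x)+h(k)<0\qquad\text{for }x>c_2^*.
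\end{equation}
We adapt the comparison in Loeffen \cite[Theorem 2]{L08}, with the family $v_\kappa$ in place of multiples of the scale function. Fix $x>c_2^*$. Since $u_0(x)\le0<k<u_{\kappa^*}(x)$, \eqref{mono} yields $\kappa\in(0,\kappa^*)$ with $u_\kappa(x)=k$. For this $\kappa$ we have $u_\kappa(c_2^*)<k$. By Proposition \ref{prop:shape}, $u_\kappa\le k$ on $[c_2^*,x]$ and $u_\kappa\ge k$ on $[x,\infty)$.

Together with \eqref{mono}, this shows that $R=\hat v-v_\kappa$ is nondecreasing on $(-\infty,x]$ and nonincreasing on $[x,\infty)$, with $R(x)>0$. The smooth function $R^{\varphi_n}$ therefore has a global maximum at some $y_n\in[x-1/n,x]$, and $\A R^{\varphi_n}(y_n)\le0$. For large $n$,
\[
\int\big(G+h(u_\kappa)\big)(y_n+s)\,\varphi_n(s)\,\dd s=(\A-q)R^{\varphi_n}(y_n)\le-qR^{\varphi_n}(y_n).
\]
Letting $n\to\infty$ gives $G(x)+h(k)\le-qR(x)<0$, which is \eqref{strict}. Lemma \ref{lem:ver} and Theorem \ref{thm:general} now give $V_*=\hat v=V_{\pi^*}$.

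(iii) An optimal strategy has $Z^{\hat v}_\zeta=0$ by Lemma \ref{lem:ver}. By \eqref{strict} it spends zero time above $c_2^*$ before ruin, and it must follow $u_{\kappa^*}$. By (i), each of its payments goes from $[c_2^*,\infty)$ to $c_1^*$.

It remains to exclude a delayed payment. Suppose that $\tau=\inf\{t:U_t\ge c_2^*\}<\zeta$. The first payment after $\tau$ occurs at a strictly later time, and until then $U-Y$ is nondecreasing. Since $0$ is regular for $(0,\infty)$ for the SNLP $Y$, the process $U$ would spend positive time above $c_2^*$ before ruin. So the event $\{\tau<\zeta\}$ is null.

(iv) Take $x_0$ from Proposition \ref{prop:shape} with $\kappa=\kappa^*$, and use (i), (ii) and the monotonicity of $\Gamma$.
\end{proof}

Thus the whole problem reduces to the monotone scalar equation \eqref{area}. Area conditions of this type are familiar from the impulse control of Brownian motion \cite{HST}. The dependence on the fixed cost follows at once.

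\begin{corollary}\label{cor:beta}
Assume \emph{(H)} and \emph{(LC)}. As $\beta$ increases, $c_1^*$ does not increase and $c_2^*$ strictly increases. The optimal rate does not decrease at any positive level below the original upper level.
\end{corollary}
\begin{proof}
The family $u_\kappa$ does not depend on $\beta$. By \eqref{area} and \eqref{mono}, both $\kappa^*$ and $u_{\kappa^*}$ strictly decrease in $\beta$. Now use Theorem \ref{thm:main} and the monotonicity of $\Gamma$.
\end{proof}

\section{Examples}\label{sec5}

\subsection{Linear payoff and the refracted L\'evy risk model}

Let $\rho(r)=r$. Then $k$ is the value of a unit paid in a lump sum relative to a unit of regular dividend. We have $h(p)=\delta(1-p)^+$, with $\Gamma(p)=\{\delta\}$ for $p<1$ and $\Gamma(p)=\{0\}$ for $p>1$. Under (LC) the function $\log g$ is convex and tends to infinity, so $\underline g=\inf_{x>0}g(x)$ is positive. Write $\overline{\mathbb W}(x)=\int_0^{x\vee0}\mathbb W(y)\dd y$.

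\begin{theorem}\label{thm:linear}
Assume \emph{(H)} and \emph{(LC)}, and let $\rho(r)=r$. Put $b^*=\inf\{x>0:\kappa^*g(x)<1\}$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Let $k\le1$. Then $b^*\le c_1^*$, with equality if $k=1$. The optimal rate is $\delta\one\{U_t>b^*\}$, and
\begin{equation}\label{explicit}
V_*(x)=\kappa^*\vartheta_{b^*}(x)-\delta\overline{\mathbb W}(x-b^*),\qquad x\le c_2^*.
\end{equation}
Moreover,
\begin{equation}\label{maxratio}
\kappa^*=\max_{b\ge0,\ 0\le c_1<c_2}\frac{k(c_2-c_1)-\beta+\delta\overline{\mathbb W}(c_2-b)-\delta\overline{\mathbb W}(c_1-b)}{\vartheta_b(c_2)-\vartheta_b(c_1)},
\end{equation}
and the maximum is attained at $(b^*,c_1^*,c_2^*)$. The threshold $b^*$ is nonincreasing in $\beta$ and nondecreasing in $k$ and in $\delta$.
\item Let $k>1$, and put
\[
\beta_0=\int_0^\infty\big(k-g(x)/\underline g\big)^+\dd x\in(0,\infty).
\]
If $\beta\le\beta_0$, it is optimal to pay no regular dividends. If $\beta>\beta_0$, there is a level $b^{**}$ with $c_1^*\le b^*<b^{**}<c_2^*$ such that the optimal rate is $\delta\one\{b^*<U_t<b^{**}\}$.
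\end{enumerate}
\end{theorem}
\begin{proof}
Write $u=u_{\kappa^*}$. On $(0,b^*)$ the function $\kappa^*g$ solves \eqref{renewal}, so it equals $u$ there by Lemma \ref{lem:pos}. Also $u\le\kappa^*g$ everywhere. By Propositions \ref{prop:kappa} and \ref{prop:shape}, the set $\{u<1\}$ is empty if $b^*=\infty$. Otherwise it is a bounded interval $(b^*,b^{**})$, and $u>1$ outside its closure. In that case the optimal rate is $\delta$ on this interval and $0$ elsewhere, since the endpoints are occupied for zero time. Comparing $\{u<1\}$ with $\{u<k\}=(c_1^*,c_2^*)$ gives the stated order of the levels, and also $b^{**}\ge c_2^*$ when $k\le1$.

For (ii), put $\kappa_0=1/\underline g$. Then $u_{\kappa_0}=\kappa_0g$, so the left side of \eqref{area} equals $\beta_0$ at $\kappa_0$. Hence $\beta>\beta_0$ holds if and only if $\kappa^*<\kappa_0$, that is, if and only if $b^*<\infty$. If $b^*=\infty$, then $u\ge1$. The $(c_1^*,c_2^*)$ policy with $r=0$ then follows $u$, and so has value $\hat v$ by the proof of Theorem \ref{thm:general}.

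For the formulas in (i), put $w_b=\kappa^*\vartheta_b-\delta\overline{\mathbb W}(\cdot-b)$ and $I_b=\one_{(b,\infty)}$. By \eqref{thetab} and \eqref{neumann}, the left derivative of $w_b$ satisfies
\[
w_b'=\kappa^*g-\delta\K_Y\big((1-\kappa^*g)I_b\big)=\kappa^*g-\delta\K\big((1-w_b')I_b\big).
\]
So $z=w_b'-u$ solves
\[
z=\K\big(h(u)-\delta(1-u)I_b\big)+\K(\delta I_bz).
\]
The first term on the right is nonnegative, so $z\ge0$ by Lemma \ref{lem:pos}. Hence every $w_b$ satisfies \eqref{hjb2}, which says that the ratio in \eqref{maxratio} is at most $\kappa^*$. For $b=b^*$ the first term vanishes on $(0,b^{**})$, and therefore so does $z$. This gives \eqref{explicit}, and \eqref{touch} gives equality in \eqref{maxratio}.

Finally, $b^*$ is a nondecreasing function of $\kappa^*$. The set $S$ shrinks when $\beta$ decreases or $k$ increases. Increasing $\delta$ increases $h$, which decreases each $u_\kappa$ by Lemma \ref{lem:pos} and again shrinks $S$.
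\end{proof}

In case (i) the optimal surplus is the refracted process with $(c_1,c_2)$ impulses of \cite{GLH}. Here it is optimal among all admissible rates and lump sums.

\subsection{Concave payoffs}

Assume (H) and (LC). A progressive tax on regular dividends gives a piecewise linear $\rho$. The endpoints of $\Gamma$ are then step functions. By Theorem \ref{thm:main}(iv), the endpoints of the optimal rate set step up at finitely many thresholds and then step down at finitely many, where either number may be zero.

If $\rho$ is strictly concave, the optimal rate is a continuous unimodal function of the surplus on $(0,c_2^*)$. For the power utility $\rho(r)=r^\alpha/\alpha$ with $0<\alpha<1$, considered for Brownian motion without lump sums in \cite{HS}, it equals
\[
\min\big\{\delta,\ V_*'(x)^{-1/(1-\alpha)}\big\}.
\]
If $c_1^*>0$, the rate is the same at both impulse levels, since $V_*'=k$ at both.

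\subsection{A Cram\'er--Lundberg model with prescribed refraction}

In the problem of \cite{GLH}, the outflow $\delta\one\{U_t\ge b\}$ is compulsory and earns nothing, and $k=1$. We show that a log-convex tail does not suffice for two-level optimality in that problem.

\begin{proposition}
Let $X$ have premium rate $4$, claim intensity $1$ and exponential claims of mean $1$. Fix $m\ge0$ and $0<l<\infty$. Put $b=1$, $\beta=1/5$, $\delta=3-\varepsilon$ and $q=4\varepsilon^2$. For all small $\varepsilon>0$, no $(c_1,c_2)$ policy is optimal from every initial surplus in the problem of \cite{GLH}.
\end{proposition}
\begin{proof}
Write $\theta=\vartheta_b$. By \cite[Proposition 4.1]{GLH}, a $(c_1,c_2)$ policy has value $\theta(x)/H(c_1,c_2)$ for $x\le c_2$, where
\[
H(c_1,c_2)=\frac{\theta(c_2)-\theta(c_1)}{c_2-c_1-\beta}.
\]
Since $\theta(0)>0$, a policy that is optimal from $0$ minimizes $H$.

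Let $p=4$ on $(0,1)$ and $p=1+\varepsilon$ on $(1,\infty)$. On these intervals the generator equation for $\theta$ and its derivative read
\[
p\theta'(x)=q\theta(x)+\int_{[-l,x]}e^{-(x-y)}\theta(\dd y),\qquad p\theta''=q\theta-(p-1-q)\theta'.
\]
In particular $(1+\varepsilon)\theta'(1+)=4\theta'(1-)$. On $(0,1)$ we have $\theta''\ge-\frac34\theta'$. Hence
\[
H(0,1)\le\tfrac54\cdot\tfrac43\,(e^{3/4}-1)\,\theta'(1-)<2\theta'(1-).
\]
On $(1,\infty)$ we have $\theta'''>0$ at every zero of $\theta''$, so $\theta'$ can decrease only on an initial interval. For $x$ in that interval, $q\theta(x)\le\varepsilon\theta'(1+)$ and $\theta''\ge-\varepsilon\theta'$. Therefore
\[
\theta'(1+)-\theta'(x)\le\varepsilon\theta(x)\le\tfrac14\theta'(1+).
\]
For small $\varepsilon$ it follows that $\theta'\ge2\theta'(1-)>H(0,1)$ on $(1,\infty)$. A minimizer of $H$ with $c_2>1$ would satisfy $\theta'(c_2)=H(c_1,c_2)\le H(0,1)$. So every minimizer has $c_2\le1$.

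Let $f$ be the value of such a policy. The first claim larger than $1+l$ causes ruin, so $f(1)\le C:=1+4e^{1+l}$. For $x>1$ we have $f'(x)=1$, and
\[
(\A-q)f(x)-\delta f'(x)=1+\varepsilon-qf(x)-\int_{[-l,x]}e^{-(x-y)}f(\dd y)\ge\varepsilon-4\varepsilon^2(C+x)-Ce^{1-x}.
\]
For small $\varepsilon$ this is positive in a neighbourhood of $x=\varepsilon^{-1/2}$. By Dynkin's formula, waiting until the surplus leaves that neighbourhood and then using the policy earns strictly more than $f(x)$.
\end{proof}

Here $E[Y_1]=\varepsilon>0$, so the net profit condition holds. The optimality assertions of Lemma 4.5 and Theorem 5.5 in \cite{GLH} therefore need a further hypothesis. Our proofs do not use them.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma \ref{lem:dynkin}}

Let $n_t$ be the number of lump sums in $[0,t]$. Admissibility gives $D_t\le\sup_{s\le t}X_s^+$, so $n_t\le(k/\beta)\sup_{s\le t}X_s^+$, which is integrable. Up to time $\tau_A$ the surplus is at most $A$, also just before a payment.

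Let $\phi$ be smooth, with $\phi,\phi',\phi''$ bounded on $(-\infty,A]$. For a bounded stopping time $\tau\le\tau_A$, It\^o's formula gives
\begin{align}\label{ito}
\phi(x)=E_x\Big[&e^{-\Lambda_\tau}\phi(U_\tau)+\sum_{s\le\tau}e^{-\Lambda_s}\big(\phi(U_s+\Delta D_s)-\phi(U_s)\big)\nonumber\\
&-\int_0^\tau e^{-\Lambda_s}\Big(\big(\A-q-m\one\{U_s<0\}\big)\phi(U_s)-r_s\phi'(U_s)\Big)\dd s\Big].
\end{align}
The same formula holds with $m$ replaced by $0$, both here and in $\Lambda$.

We first prove an occupation estimate of Krylov type. Let $B>0$, let $F\ge0$ be smooth with compact support in $(-B,\infty)$, and put $\phi=\mathbb W*F$. Then $\phi$ is nonnegative and nondecreasing, and $(\A-q)\phi-\delta\phi'=F$. Hence $(\A-q)\phi-r\phi'\ge F$ for all $r\in[0,\delta]$. Formula \eqref{ito} with $m=0$ gives
\[
E_x\int_0^{t\wedge\tau_A}e^{-qs}F(U_s)\,\dd s\le(1+E_xn_t)\,\phi(A)\le(1+E_xn_t)\,\mathbb W(A+B)\int F(y)\,\dd y .
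\]
So the expected occupation measure up to $t\wedge\tau_A$ has a density that is bounded on bounded sets. Letting $t,A\to\infty$ proves the first assertion.

Next apply \eqref{ito} to $\phi=f^{\varphi_n}$, with $\tau\le\zeta\wedge\tau_A$. Since $f$ is right-continuous, $f^{\varphi_n}\to f$ pointwise and boundedly on $(-\infty,A]$. The derivatives converge to $f'$ in $L^1(0,A)$, and $r=0$ below zero. On $[-l,A]$ we have $(\A-q)f^{\varphi_n}=N^{\varphi_n}$, where $N=mf\one_{(-l,0)}+N_f\one_{(0,\infty)}$. These functions converge to $N$ in $L^1$ on bounded subsets of $[-l,A]$. If $l=\infty$, they also converge pointwise and boundedly on $(-\infty,-1)$. The occupation estimate and the integrability of $n_t$ let us pass to the limit. Adding and subtracting $J_\tau$ gives \eqref{dynkin}.

Finally, $U_\zeta\le-l$ on $\{\zeta<\infty\}$, which gives $f(U_\zeta)=0$ unless $X$ is of BV. In the BV case $(Y_{\zeta+s}-Y_\zeta)/s\to\mu-\delta>0$ a.s.\ as $s\downarrow0$. Hence $U_{\zeta+s}>U_\zeta$ for all small $s>0$. By the definition of $\zeta$ this excludes $U_\zeta=-l$, so again $f(U_\zeta)=0$.\qed

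\subsection{Proof of Lemma \ref{lem:exist}}

Let $[\underline r(y),\overline r(y)]$ be $\Gamma(u(y))$ for $y>0$, $[0,\delta]$ for $y=0$, and $\{0\}$ for $y<0$. Then $\overline r$ is upper semicontinuous and $\underline r$ is lower semicontinuous. The Lipschitz functions
\[
r_n(y)=\sup_z\{\overline r(z)-n|y-z|\}
\]
take values in $[0,\delta]$ and decrease to $\overline r$. For each path of $X$, the equation $L^n_t=\int_0^tr_n(X_s-L^n_s)\,\dd s$ has a unique solution, and this solution is adapted. By comparison for ordinary differential equations, $L^n$ decreases to an adapted process $L$, which is nondecreasing and $\delta$-Lipschitz. Put $U=X-L$. For every $s$,
\[
\underline r(U_s)\le\liminf_nr_n(X_s-L^n_s)\le\limsup_nr_n(X_s-L^n_s)\le\overline r(U_s).
\]
The first inequality uses $r_n\ge\underline r$ and lower semicontinuity. The last uses $r_n\le r_j$ for $n\ge j$ and the continuity of $r_j$. By Fatou's lemma on each time interval, $\underline r(U_s)\le L_s'\le\overline r(U_s)$ for a.e.\ $s$. So $r_s=\limsup_jj\,(L_s-L_{(s-1/j)^+})$ is a progressively measurable rate with the required properties.

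For the second assertion, pay down to $c_1$ at the first entry into $[c_2,\infty)$ and restart the construction with the subsequent increments of $X$. Each payment is at least $c_2-c_1$, and the total paid by time $t$ is at most $\sup_{s\le t}X_s^+$. Hence the payment times do not accumulate.\qed

\end{document}
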